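\documentclass[final,leqno]{siamltex}

\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A single-martingale proof for Dynkin games with Poisson random
intervention times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Liang and Sun that a
penalized backward stochastic differential equation yields the value
and a saddle point of a Dynkin game in which stopping is restricted to
the arrival times of an independent Poisson process. The hypotheses are
theirs: ordered obstacles, an almost surely finite horizon, and data
that are bounded or, if the horizon is bounded, square-integrable. The
proof replaces the time integral of the penalty by a sum over the
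arrival times. This produces one martingale, which bounds the payoff
path by path for both players. No dynamic programming is used.
\end{abstract}

\begin{keywords}
constrained Dynkin game, penalized BSDE, saddle point, Campbell's
formula, optional sampling.
\end{keywords}

\begin{AMS} 60G40, 91A05, 60H10, 93E20.
\end{AMS}

\pagestyle{myheadings} \thispagestyle{plain}
\markboth{Dynkin games with Poisson random intervention times}{A
single-martingale proof}

\section{Introduction}
In a Dynkin game, a minimizer selects a stopping time $\sigma$ and a
maximizer selects a stopping time $\tau$. The former pays the latter
$L_\tau$ if $\tau\leq\sigma$, and $U_\sigma$ otherwise. Such games go
back to Dynkin \cite{Dynkin}. For ordered obstacles $L\leq U$, Neveu
\cite{Neveu} developed the discrete-time theory, and Cvitani\'c and
Karatzas \cite{CK} related the continuous-time game to a backward
stochastic differential equation (BSDE) with two reflecting barriers.

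Liang and Sun \cite{LS} studied the \emph{constrained Dynkin game}, in
which the opportunities to stop are the arrival times of an independent
Poisson process with intensity $\lambda$. Their main theorem identifies
its value and a saddle point through the BSDE in which reflection is
replaced by a penalty of strength $\lambda$. It assumes ordered
obstacles, a finite stopping time as horizon, and bounded data, or
square-integrable data when the horizon is bounded. Their proof derives
a recursive equation between consecutive arrivals and introduces a
conditional game at each arrival. It then establishes dynamic
programming for these games, identifies their values by uniqueness for
the recursion, and verifies optimality with discrete-time sub- and
supermartingales.

We prove the same result, Theorem \ref{main} below, under the same
hypotheses and without these steps. (One formula in \cite{LS} needs a
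correction when the horizon is identically zero; see Remark
\ref{zero}.) The idea is as follows. After discounting, the BSDE says
that $Q_t+\lambda\int_0^tD_s\,ds$ is a martingale, where $Q$ is the
candidate value and $D$ is the displacement that would bring $Q$ into
the interval between the obstacles. Integrating at rate $\lambda$ and
summing over the arrival times $T_n$ have the same conditional mean, so
\[
X_t=Q_t+\sum_{T_n\leq t}D_{T_n}
\]
is a martingale too. The signs of the terms $D_{T_n}$ show that, when
play ends, $X$ is at least the payoff if the minimizer follows the
proposed rule, and at most the payoff if the maximizer does. Taking
expectations finishes the proof.

As for related work, optimal stopping at Poisson times originates with
Dupuis and Wang \cite{DW}, and its link with penalized BSDEs is due to
Liang \cite{Liang}. The recursion between arrivals is also the starting
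point for the extensions to separate signals in \cite{LS2} and to
recursive objectives in \cite{LWWX}. Hobson, Liang and Wang \cite{HLW}
adapt ideas of \cite{LS2} to perpetual games for diffusions without the
order condition. The earlier arguments closest to ours combine the
recursion with a discrete-time supermartingale; see \cite{DW},
\cite[Lemma 4.2]{HLS} and the last step in the proof of \cite[Lemma
3.2]{LS}. Compared with these, we need neither the recursion nor the
filtration indexed by the arrivals, and the martingale does not depend
on the players' strategies.

The ingredients are classical. Bounding a stopped payoff pathwise by a
martingale is the idea of Davis and Karatzas \cite{DK} and Rogers
\cite{Rogers}; for games it appears in Kifer \cite{Kifer} and in
K\"uhn, Kyprianou and van Schaik \cite{KKS}. The sign check is the
usual verification argument, as in \cite{CK}, with sums over arrivals
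in place of the reflecting processes. The passage from integral to sum
is Campbell's formula \cite{Kingman}, which Lange and Ralph \cite{LR}
use to bound Poisson stopping values. Our contribution is to read the
martingale directly off the penalized equation and to obtain the whole
theorem from it.

Section 2 sets up the games and states the theorem, and section 3
proves it. Section 4, which is not needed for the proof, relates the
martingale to the recursion and to the replication problem of
\cite{LS}.

\section{Constrained Dynkin games}
On a probability space $(\Omega,\mathcal{F},\mathbb{P})$, consider a
$d$-dimensional Brownian motion $W$ and an independent Poisson process
$N$ with intensity $\lambda>0$. Their augmented natural filtrations are
$\mathbb{F}=(\mathcal{F}_t)$ and $\mathbb{H}=(\mathcal{H}_t)$, and the
players observe $\mathbb{G}=(\mathcal{G}_t)$, where
$\mathcal{G}_t=\mathcal{F}_t\vee\mathcal{H}_t$. Write $T_1<T_2<\cdots$
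for the arrival times of $N$, and put $T_0=0$.

The data of the game are a discount rate $r>0$, an almost surely finite
$\mathbb{F}$-stopping time $T$, an $\mathcal{F}_T$-measurable random
variable $\xi$, and real $\mathbb{F}$-progressively measurable
processes $f$, $L$ and $U$. Let $M\geq1$ be the random index with
$T_{M-1}\leq T<T_M$. For $i\in\{0,1\}$, the control set is
\[
\mathcal{R}_i=\big\{\mathbb{G}\mbox{-stopping times }\tau:\
\tau(\omega)\in\{T_n(\omega):i\leq n\leq M(\omega)\}\big\}.
\]
If the minimizer uses $\sigma$ and the maximizer uses $\tau$, the
payoff is
\begin{align}\label{payoff}
R(\sigma,\tau)={}&\int_0^{\sigma\wedge\tau\wedge T}e^{-rs}f_s\,ds
+e^{-rT}\xi\ind_{\{\sigma\wedge\tau\geq T\}}\\
&+e^{-r\tau}L_\tau\ind_{\{\tau<T,\,\tau\leq\sigma\}}
+e^{-r\sigma}U_\sigma\ind_{\{\sigma<T,\,\sigma<\tau\}}.\notag
\end{align}
The upper and lower values are
\begin{equation}\label{values}
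\overline{v}_i=\inf_{\sigma\in\mathcal{R}_i}\sup_{\tau\in\mathcal{R}_i}
\E[R(\sigma,\tau)],\qquad
\underline{v}_i=\sup_{\tau\in\mathcal{R}_i}\inf_{\sigma\in\mathcal{R}_i}
\E[R(\sigma,\tau)].
\end{equation}
When they agree, their common value $v_i$ is the value of the game. A
saddle point is a pair
$(\sigma^*,\tau^*)\in\mathcal{R}_i\times\mathcal{R}_i$ with
$\E[R(\sigma^*,\tau)]\leq\E[R(\sigma^*,\tau^*)]\leq\E[R(\sigma,\tau^*)]$
for all $\sigma,\tau\in\mathcal{R}_i$. The case $i=1$ is the
constrained game of \cite{LS}. The case $i=0$ is their auxiliary game,
which also permits stopping at time zero. We treat the two together.

\subsection{Main result}
The penalized BSDE is, for $t\geq0$,
\begin{equation}\label{bsde}
V_{t\wedge T}=\xi+\int_{t\wedge T}^T
\big[f_s+\lambda(L_s-V_s)^+-\lambda(V_s-U_s)^+-rV_s\big]ds
-\int_{t\wedge T}^TZ_s\,dW_s.
\end{equation}

\begin{assumption}\label{ass}
For each $t\geq0$, $L_t\leq U_t$ a.s.\ on $\{t\leq T\}$. In addition,
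either

{\rm(i)} $f$, $L$, $U$ and $\xi$ are bounded; or

{\rm(ii)} $T$ is bounded and
$\E\big[|\xi|^2+\sup_{t\leq T}(|f_t|^2+|L_t|^2+|U_t|^2)\big]<\infty$.
\end{assumption}

The solution appearing in the theorem is supplied by standard BSDE
theory.

\begin{proposition}\label{wellposed}
Under Assumption \ref{ass}, equation (\ref{bsde}) has exactly one
$\mathbb{F}$-progressively measurable solution $(V,Z)$ on $[0,T]$ with
the following properties: $V$ is continuous; $V$ is bounded in case
{\rm(i)}, and $\E[\sup_{t\leq T}|V_t|^2]<\infty$ in case {\rm(ii)}; and
$\E[\int_0^{t\wedge T}|Z_s|^2ds]<\infty$ for all $t\geq0$.
\end{proposition}

Indeed, the driver $g(t,v)$ of (\ref{bsde}) does not depend on $z$, is
uniformly Lipschitz in $v$, and satisfies
$(v-v')(g(t,v)-g(t,v'))\leq-r|v-v'|^2$. For such drivers, Pardoux and
Peng \cite[Theorem 4.1]{PP} give the statement on a bounded horizon
when $\xi$ and $g(\cdot,0)$ are square-integrable. Briand and Hu
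\cite[Theorem 3.3]{BH} give it on a random horizon when $\xi$ and
$g(\cdot,0)$ are bounded. Neither result involves a game or a Poisson
process.

\begin{theorem}[Liang and Sun {\cite[Theorem 2.3]{LS}}]\label{main}
Under Assumption \ref{ass}, let $(V,Z)$ be the solution of
(\ref{bsde}). For $i\in\{0,1\}$, with $\inf\emptyset=\infty$, set
\begin{equation}\label{rules}
\left\{\begin{array}{l}
\sigma_i^*=\inf\{T_n\leq T:\ n\geq i,\ V_{T_n}\geq U_{T_n}\}\wedge T_M,\\[2pt]
\tau_i^*=\inf\{T_n\leq T:\ n\geq i,\ V_{T_n}\leq L_{T_n}\}\wedge T_M.
\end{array}\right.
\end{equation}
Then $(\sigma_i^*,\tau_i^*)$ is a saddle point of the game
(\ref{values}) on $\mathcal{R}_i$. The values are $v_1=V_0$ and
\[
v_0=\left\{\begin{array}{ll}
\min\{U_0,\max\{V_0,L_0\}\},&\mbox{if $T>0$ a.s.},\\[2pt]
\xi,&\mbox{if $T=0$ a.s.}
\end{array}\right.
\]
\end{theorem}

\begin{remark}\label{zero}\rm
The two cases are exhaustive, because $\mathcal{F}_0$ is trivial. In
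\cite{LS} the first formula for $v_0$ is stated without excluding
$T=0$. In that degenerate case the payoff is always $\xi$, so the
formula holds only if $L_0\leq\xi\leq U_0$. Note also that the
condition $T_n\leq T$ in (\ref{rules}) merely avoids evaluating $V$
after the horizon: every arrival after $T$ is at least $T_M$.
\end{remark}

\section{Proof of Theorem \ref{main}}
We begin by discounting and absorbing the running payoff, as in
\cite{LS2}. For $\phi=L,U,V$ and $t\leq T$, write
$\tilde\phi_t=\int_0^te^{-rs}f_s\,ds+e^{-rt}\phi_t$. Define
\[
Q_t=\tilde V_{t\wedge T},\qquad
D_t=\big[(\tilde L_t-Q_t)^+-(Q_t-\tilde U_t)^+\big]\ind_{\{t<T\}},\qquad
\hat Q_t=Q_t+D_t.
\]
The order relations between $Q$, $\tilde L$ and $\tilde U$ on $[0,T]$
are those between $V$, $L$ and $U$. Since each $T_n$ is independent of
$\mathcal{F}_\infty$, Assumption \ref{ass} gives $L_{T_n}\leq U_{T_n}$
a.s.\ on $\{T_n<T\}$. Hence, almost surely,
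\begin{equation}\label{clip}
\hat Q_t=\min\{\tilde U_t,\max\{Q_t,\tilde L_t\}\}\in[\tilde L_t,\tilde U_t]
\quad\mbox{whenever }t=T_n<T,\ n\geq0.
\end{equation}

We have $|D_t|\leq e^{-rt}(|L_t|+|U_t|+2|V_t|)\ind_{\{t<T\}}$. Thus
$\int_0^\infty|D_s|\,ds$, $\sup_t|Q_t|$ and the payoffs
$R(\sigma,\tau)$ are integrable, in case (i) because $r>0$, and in case
(ii) because $T$ is bounded. The product rule turns (\ref{bsde}) into
\begin{equation}\label{forward}
Q_t+\lambda\int_0^tD_s\,ds=V_0+\int_0^{t\wedge T}e^{-rs}Z_s\,dW_s.
\end{equation}
The right side is an $\mathbb{F}$-martingale, and the left side is
dominated by an integrable random variable. So this martingale is
closed by its limit, that is,
\begin{equation}\label{closed}
\E\left[\left.Q_T-Q_t+\lambda\int_t^\infty D_s\,ds\,\right|\mathcal{F}_t\right]=0,
\qquad t\geq0.
\end{equation}

Now fix $i\in\{0,1\}$ and introduce
\begin{equation}\label{X}
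X_t=Q_t+\sum_{n\geq i}D_{T_n}\ind_{\{T_n\leq t\}},\qquad
X_\infty=Q_T+\sum_{n\geq i}D_{T_n}.
\end{equation}
Only finitely many terms are nonzero, as $T<\infty$. The process $X$ is
right-continuous, and it is $\mathbb{G}$-adapted because $D$ is
progressively measurable. Its initial value is the constant $V_0$ if
$i=1$, and the constant $\hat Q_0$ if $i=0$.

\begin{lemma}\label{mart}
Under Assumption \ref{ass}, $X_t=\E[X_\infty|\mathcal{G}_t]$ for all
$t\geq0$. Consequently, $\E[X_\rho]=X_0$ for every
$\mathbb{G}$-stopping time $\rho$.
\end{lemma}

\begin{proof}
Fix $t\geq0$. The process $N_{t+\cdot}-N_t$ is Poisson and independent
of $\mathcal{F}_\infty\vee\mathcal{H}_t$, and the densities
$\lambda^ks^{k-1}e^{-\lambda s}/(k-1)!$, $k\geq1$, of its arrival times
add up to $\lambda$. Since $D$ is
$\mathcal{B}(\mathbb{R}_+)\otimes\mathcal{F}_\infty$-measurable,
Fubini's theorem yields Campbell's formula
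\[
\E\Big[\sum_{n\geq1}D_{T_n}\ind_{\{T_n>t\}}\,\Big|\,
\mathcal{F}_\infty\vee\mathcal{H}_t\Big]=\lambda\int_t^\infty D_s\,ds.
\]
The same computation with $|D|$ and $t=0$ shows that
$\sum_n|D_{T_n}|$ is integrable, which justifies the use of Fubini's
theorem. As $\mathcal{G}_t\subset\mathcal{F}_\infty\vee\mathcal{H}_t$,
it follows that
\[
\E[X_\infty-X_t|\mathcal{G}_t]
=\E\left[\left.Q_T-Q_t+\lambda\int_t^\infty D_s\,ds\,\right|\mathcal{G}_t\right].
\]
The variable on the right is $\mathcal{F}_\infty$-measurable and
$\mathcal{H}_t$ is independent of $\mathcal{F}_\infty$. We may
therefore replace $\mathcal{G}_t$ by $\mathcal{F}_t$, and we get zero
by (\ref{closed}). The last assertion is the optional sampling theorem
for right-continuous martingales with a last element
\cite[Theorem 1.3.22]{KS}.
\end{proof}

\begin{lemma}\label{path}
Under Assumption \ref{ass}, $\sigma_i^*$ and $\tau_i^*$ belong to
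$\mathcal{R}_i$, and for all $\sigma,\tau\in\mathcal{R}_i$,
\[
R(\sigma_i^*,\tau)\leq X_{\sigma_i^*\wedge\tau}\qquad\mbox{and}\qquad
R(\sigma,\tau_i^*)\geq X_{\sigma\wedge\tau_i^*}\qquad\mbox{a.s.}
\]
\end{lemma}

\begin{proof}
Each time in (\ref{rules}) takes its values in $\{T_i,\dots,T_M\}$. It
is the first $T_n$, $n\geq i$, at which a given $\mathbb{F}$-progressive
set is visited, namely $\{t>T\}\cup\{t\leq T,V_t\geq U_t\}$ or
$\{t>T\}\cup\{t\leq T,V_t\leq L_t\}$. Hence it is a
$\mathbb{G}$-stopping time and lies in $\mathcal{R}_i$.

Let $\sigma,\tau\in\mathcal{R}_i$ and $\rho=\sigma\wedge\tau$. Since
$\rho$ is one of the times $T_n$, $n\geq i$, we can split off the last
term of the sum in (\ref{X}). Together with (\ref{payoff}), this gives
\[
X_\rho=\hat Q_\rho+\sum_{n\geq i}D_{T_n}\ind_{\{T_n<\rho\wedge T\}},
\qquad
R(\sigma,\tau)=\left\{\begin{array}{ll}
\hat Q_\rho,&\rho\geq T,\\
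\tilde L_\rho,&\rho<T,\ \tau\leq\sigma,\\
\tilde U_\rho,&\rho<T,\ \sigma<\tau,
\end{array}\right.
\]
where we used $\hat Q_\rho=Q_T$ on $\{\rho\geq T\}$.

Take $\sigma=\sigma_i^*$. At each $T_n<\rho\wedge T$ with $n\geq i$, we
have $Q_{T_n}<\tilde U_{T_n}$, so $D_{T_n}\geq0$. Thus
$X_\rho\geq\hat Q_\rho$. Also $R(\sigma,\tau)\leq\hat Q_\rho$. This is
clear in the first case above, and it follows from (\ref{clip}) in the
second. In the third, $\rho=\sigma_i^*<T$ forces
$Q_\rho\geq\tilde U_\rho$, so $\hat Q_\rho=\tilde U_\rho$.

Take $\tau=\tau_i^*$. At each $T_n<\rho\wedge T$ with $n\geq i$, we
have $Q_{T_n}>\tilde L_{T_n}$, so $D_{T_n}\leq0$. Thus
$X_\rho\leq\hat Q_\rho$. Also $R(\sigma,\tau)\geq\hat Q_\rho$. This is
clear in the first case, and it follows from (\ref{clip}) in the third.
In the second, $\rho=\tau_i^*<T$ forces $Q_\rho\leq\tilde L_\rho$, so
$\hat Q_\rho=\tilde L_\rho$.
\end{proof}

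Theorem \ref{main} now follows. Taking expectations in Lemma \ref{path}
and applying Lemma \ref{mart}, we obtain
\[
\E[R(\sigma_i^*,\tau)]\leq X_0\leq\E[R(\sigma,\tau_i^*)]
\qquad\mbox{for all }\sigma,\tau\in\mathcal{R}_i.
\]
The choice $(\sigma,\tau)=(\sigma_i^*,\tau_i^*)$ gives
$\E[R(\sigma_i^*,\tau_i^*)]=X_0$, so this pair is a saddle point.
Moreover, $\overline{v}_i\leq X_0\leq\underline{v}_i\leq\overline{v}_i$,
so $v_i=X_0$. For $i=1$ this is $V_0$. For $i=0$ it is $\hat Q_0$,
which equals $\min\{U_0,\max\{V_0,L_0\}\}$ by (\ref{clip}) if $T>0$,
and equals $\xi$ if $T=0$. The proof is complete.

\section{Connection with dynamic programming and replication}
We keep Assumption \ref{ass}. By (\ref{X}),
$X_{T_n}-X_{T_{n-1}}=\hat Q_{T_n}-Q_{T_{n-1}}$ for $n\geq1$. Optional
sampling therefore gives
\[
Q_{T_{n-1}}=\E\big[\hat Q_{T_n}\big|\mathcal{G}_{T_{n-1}}\big].
\]
Up to the treatment of the running payoff, this is the recursive
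equation with which the proof in \cite{LS} begins. Here it is a
by-product. In particular, $(X_{T_n})_{n\geq i}$ is the martingale part
in the Doob decomposition of $(\hat Q_{T_n})_{n\geq i}$.

For $i=1$, combining (\ref{forward}) and (\ref{X}) gives
\[
X_t=V_0+\int_0^{t\wedge T}e^{-rs}Z_s\,dW_s
+\int_{(0,t]}D_s\,(dN_s-\lambda\,ds),
\]
where the last integral is taken path by path. So $X$ has the form of a
discounted wealth process with initial capital $V_0$, and Lemma
\ref{path} says that this wealth covers the payoff of a minimizer who
stops at $\sigma_1^*$, whatever the opponent does. The jump exposure
$D$ plays the role of the position in the jump asset that
\cite[section 5]{LS} constructs one arrival at a time, after the game
has been solved.

\end{document}
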